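# Rational Locking in Sobolev-Regularized Pairwise Alignment of Noisy Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Registration in the original function space is attractive for noisy data because it appears to need no pre-smoothing. We ask what the Sobolev-regularized estimator of Wu (2026) converges to when two noisy curves are sampled on the same increasingly fine grid. The limiting objective contains an explicit function of Thomae type, which rewards the warp wherever its velocity is rational. Three consequences follow. First, at any fixed noise level the velocity is estimated inconsistently, and for the standard and symmetric mismatches even an oracle choice of penalty weight generally fails. Second, as the weight vanishes slowly, these two estimators develop integer velocities and approach the solution of a total-variation problem in place of the true warp. Third, for the standard mismatch with cubic spline interpolation and small noise $\sigma$, consistency in the Sobolev norm has a sharp threshold at $\lambda=\Lambda^{-3/2}\sigma^3$ for generic signals. We determine $\Lambda$ exactly.

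## 1. Introduction

Curve registration separates the timing of features from their magnitude by estimating a time warping function (Ramsay and Li, 1998). Since curves are recorded as noisy samples, consistency theory usually begins by smoothing them (Tang and Müller, 2008; Chakraborty and Panaretos, 2021). Smoothing can erase the features to be matched, which motivates working with the raw samples. Bhaumik et al. (2017) do so with a kernel-matching criterion and prove its consistency for random sampling times.

Wu (2026) recently proposed a least-squares framework with the same aim. It combines one of four mismatch functionals with a second-order Sobolev penalty on the centered log-ratio (CLR) transform of the warp. Three of the resulting estimators are proved consistent for continuously observed, noise-free signals. The experiments use noisy samples, which are interpolated by cubic splines and compared on the sampling grid. The limit of this sampled estimator was not studied.

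Interpolation has a side effect that is well known in image registration. Interpolated noise has smaller variance between grid points than at them, and this biases estimated shifts (Inglada et al., 2007; Thévenaz et al., 2008; Rohde et al., 2009; Aganj et al., 2013; Sur et al., 2021). Related artifacts have been observed when two sample spacings have a simple rational ratio (Chen and Varshney, 2003). These works are the closest to ours, and the variance mechanism is theirs. They analyze rigid or locally parametric transformations, chiefly at the sub-pixel scale, so one might expect the effect to disappear as the grid is refined.

We show that it persists for nonparametric warps. A flexible warp can change its velocity so as to stay in step with the grid over whole intervals, much like the commensurate states of the Frenkel–Kontorova model (Aubry and Le Daeron, 1983). We call this *rational locking*. Our contributions are as follows.

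1. *The limiting objective.* For all four mismatches we identify the almost sure variational limit, with closed forms for linear and cubic spline interpolation (Theorem 1).
2. *Inconsistency and its form.* We show that tuning cannot recover the velocity (Theorem 2). Under a slowly vanishing penalty, the noise acts as a total-variation penalty and forces the velocity onto the integers (Theorem 3).
3. *A sharp small-noise threshold.* Classical regularization theory requires $\lambda\gg\sigma^2$ (Engl et al., 1989). We show that the true threshold has order $\sigma^3$, and we compute its constant (Theorem 4).

Section 2 defines the estimator and the locking potential. Section 3 treats a fixed noise level, Section 4 treats small noise, and Section 5 discusses the results. The proofs are in the Appendices.

## 2. Sampled Objectives and the Locking Potential

### 2.1 Review: The Sobolev-Regularized Framework

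Let $I=[0,1]$. Let $\mathbb H$ be the Hilbert space of zero-mean functions in $W^{2,2}(I)$, with $\|\psi\|_{\mathbb H}^2=\int_0^1(\psi'^2+\psi''^2)$. It embeds compactly in $C^1(I)$. Each $\psi\in\mathbb H$ is the CLR transform $\Phi(\gamma)$ of the warp
$$\gamma(t)=\frac{\int_0^te^{\psi}}{\int_0^1e^{\psi}},$$
and symbols $\psi,\gamma$ with the same decoration always correspond in this way. The identity $\gamma_{id}$ corresponds to $\psi=0$.

The four mismatches of Wu (2026) have the form
$$D_m(\gamma)=\int_0^1a(\gamma')\big(f-b(\gamma')\,g\circ\gamma\big)^2dt,$$
with the weights below. We put $\omega=ab^2$.

| Method $m$ | $a(x)$ | $b(x)$ | $\omega(x)$ |
|---|---|---|---|
| 1. Standard | $1$ | $1$ | $1$ |
| 2. Symmetric | $(1+x)/2$ | $1$ | $(1+x)/2$ |
| 3. Isometry | $1$ | $\sqrt x$ | $x$ |
| 4. Jacobian-weighted | $\sqrt x$ | $1$ | $\sqrt x$ |

Both $\int a(\gamma')$ and $\int\omega(\gamma')$ equal one for $m\le3$ and are at most one for $m=4$.

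Throughout, $g$ is Lipschitz and $f=g\circ\gamma_0$, where $\psi_0\in\mathbb H$ and $\gamma_0\ne\gamma_{id}$. The signals thus differ in phase only.

### 2.2 The Sampled Objective

At the points $t_i=i/N$, $0\le i\le N$, we observe
$$X_i=f(t_i)+\sigma_f\xi_i,\qquad Y_i=g(t_i)+\sigma\eta_i,$$
where $\sigma_f\ge0$, $\sigma>0$, and all $\xi_i,\eta_i$ are independent standard normal variables. The samples for different $N$ may be coupled in any way.

Let $\kappa$ be the cardinal linear or cubic spline, which is one at $0$ and zero at the other integers. Extend $(Y_j)$ by reflection at both ends and set
$$\hat g(s)=\sum_{j\in\mathbb Z}Y_j\,\kappa(Ns-j)=\sum_{j=0}^NY_j\,\kappa_{Nj}(Ns).$$
The estimator $\hat\psi_{N,\lambda}$ is any global minimizer over $\mathbb H_N$ of $\widehat D_m(\psi)+\lambda\|\psi\|_{\mathbb H}^2$, where
$$\widehat D_m(\psi)=\frac1N\sum_{i=1}^Na(\gamma'(t_i))\big(X_i-b(\gamma'(t_i))\,\hat g(\gamma(t_i))\big)^2 .$$
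Here $\mathbb H_N$ is either $\mathbb H$ or the space of zero-mean cubic splines with $d_N$ equal knot intervals, where $d_N\to\infty$ at any rate. Minimizers exist for $\lambda>0$ by coercivity and the compact embedding.

### 2.3 The Locking Potential

Interpolated unit white noise has variance $v(x)=\sum_{j\in\mathbb Z}\kappa(x-j)^2$ at position $x$. This function is Lipschitz and has period one. Write $\bar v=\int_0^1v$.

Where a warp has constant irrational velocity, the points $N\gamma(t_i)$ equidistribute modulo one, and the mean variance is $\bar v$. Where it has velocity $p/q$, they visit only $q$ positions modulo one. A shift of the warp by at most $1/N$ then places these positions as favorably as possible.

**Definition 1 (Locking Potential).** For $q\ge1$, let
$$\tau_q=\bar v-\min_\theta\frac1q\sum_{k=0}^{q-1}v\Big(\theta+\frac kq\Big).$$
For $x>0$, set $\tau(x)=\tau_q$ if $x=p/q$ in lowest terms, and $\tau(x)=0$ if $x$ is irrational.

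**Proposition 1 (Closed Forms).** *For linear interpolation, $\tau_q=1/(6q^2)$. For cubic spline interpolation,*
$$\tau_q=\frac{7(3\sqrt3-4)}{240\,q^4}+\frac{31(7-3\sqrt3)}{672\,q^6},\qquad\tau_1\approx0.1181.$$
*In both cases $\min v>0$ and $0<\tau_q\le\tau_1/q^2$.*

The proof is in Appendix A. Like Thomae's function, $\tau$ is upper semicontinuous, and it is discontinuous exactly at the rationals.

## 3. Dense Sampling at a Fixed Noise Level

### 3.1 The Limiting Objective

Define
$$\mathcal F_m(\psi)=D_m(\gamma)+\int_0^1\Big[\sigma_f^2\,a(\gamma')+\sigma^2\omega(\gamma')\big(\bar v-\tau(\gamma')\big)\Big]dt .$$
For Method 1 this is $D_1(\gamma)-\sigma^2\int_0^1\tau(\gamma')$, up to a constant.

**Theorem 1 (Dense-Sampling Limit).** *Let $m\in\{1,2,3,4\}$. Almost surely, whenever $\lambda_N\to\lambda\in(0,\infty)$, the sequence $\hat\psi_{N,\lambda_N}$ is relatively compact in $\mathbb H$. Its limit points minimize $\mathcal F_m+\lambda\|\cdot\|_{\mathbb H}^2$ over $\mathbb H$, and the minimum values converge to this minimum.*

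The proof, in Appendix B, is a $\Gamma$-convergence argument (Braides, 2002). A pointwise law of large numbers would miss the term $\tau$, because a typical fixed warp has irrational velocity almost everywhere.

### 3.2 Inconsistency for Every Penalty Weight

Let $\|\cdot\|_{(m)}$ denote the $\mathbb L^1$ norm for $m=1$ and the supremum norm for $m=2,4$. Convergence of $\hat\psi$ in $\mathbb H$ implies convergence of $\hat\gamma'$ in either norm.

**Theorem 2 (Failure of Tuning).** *Let $m\in\{1,2,4\}$.*

*(a) There is $\lambda_0>0$ such that, almost surely,*
$$\liminf_{N\to\infty}\ \inf_{0<\lambda\le\lambda_0}\|\hat\gamma_{N,\lambda}'-\gamma_0'\|_{(m)}>0 .$$

*(b) If $m\in\{1,2\}$ and $\gamma_0'$ is irrational almost everywhere, the same holds with the infimum over all $\lambda>0$.*

Part (b) covers every real-analytic $\gamma_0\ne\gamma_{id}$, and it rules out all data-driven choices of $\lambda$. The proof of (a) uses only that the penalty is nonnegative and bounded on bounded subsets of $\mathbb H$, so changing the penalty within this class does not help. Details are in Appendix C.

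### 3.3 Integer Velocities and Total-Variation Bias

Let $\bar\Gamma$ be the set of nondecreasing maps $I\to I$ that fix $0$ and $1$. The functional $D_1$ is defined on $\bar\Gamma$. So is $D_2=\frac12\int(f-g\circ\gamma)^2+\frac12\int(f\circ\gamma^{-1}-g)^2$, using the generalized inverse. For $m\in\{1,2\}$, put
$$\mathcal G_m(\gamma)=D_m(\gamma)+\frac{\sigma^2\tau_1}{2m}\,\mathrm{TV}(\gamma-\gamma_{id}),$$
where TV denotes total variation on $I$.

**Theorem 3 (Quantization of the Velocity).** *Let $m\in\{1,2\}$, and let $\lambda_N\to0$ be deterministic with $\lambda_N\log^2N\to\infty$. Write $\hat\gamma_N=\hat\gamma_{N,\lambda_N}$. Almost surely:*

*(a) $\int_0^1\operatorname{dist}(\hat\gamma_N'(t),\mathbb Z)\,dt\to0$.*

*(b) Every subsequence has a further subsequence converging pointwise to a minimizer $\gamma_*$ of $\mathcal G_m$ on $\bar\Gamma$. The true warp $\gamma_0$ is not a minimizer.*

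*(c) Along that further subsequence, for each $\varepsilon\in(0,1)$, the measure of $\{\hat\gamma_N'<\varepsilon\}$ tends to $\frac12\mathrm{TV}(\gamma_*-\gamma_{id})$.*

The proof is in Appendix C. By (b), the warp itself is biased. By (c), unless $\gamma_*=\gamma_{id}$, the estimate pinches on a positive fraction of the domain, although the underlying amplitudes match perfectly.

### 3.4 An Illustrative Example

Take Method 1 with cubic splines, $g(s)=s$, $\sigma=0.08$ and $\gamma_0(t)=t+0.22\sin\pi t$. If $c=\sup(\gamma-\gamma_{id})$, then $\mathrm{TV}(\gamma-\gamma_{id})\ge2c$, so
$$\mathcal G_1(\gamma)\ge\int_0^1(0.22\sin\pi t-c)_+^2\,dt+\sigma^2\tau_1c .$$
The right side is smallest when $2\int(0.22\sin\pi t-c)_+\,dt=\sigma^2\tau_1$, that is, at $c\approx0.216$. Equality then holds only for $\gamma_*(t)=\min\{\gamma_0(t),t+c\}$.

The limit therefore has velocity exactly one on a central interval of length about $0.13$. The estimates are asymptotically at rest on about $22\%$ of the domain, whereas $\gamma_0'>0.3$ everywhere.

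## 4. Small-Noise Asymptotic Consistency

We now determine how much regularization suppresses locking when the noise is small. In this section we use Method 1 with cubic splines, and we let $\sigma\to0$ after $N\to\infty$. By Theorem 1, the relevant objective is
$$D_1(\gamma)+\lambda\|\psi\|_{\mathbb H}^2-\sigma^2\int_0^1\tau(\gamma')\,dt.\tag{1}$$

### 4.1 The Cost of a Plateau

Near a point where $\gamma_0'$ crosses a rational value, a perturbation can hold the velocity at that value. After rescaling, its least cost per unit of locked length is given by the next result. We write $|S|$ for Lebesgue measure.

**Proposition 2 (Sharp Locking Inequality).** *Every $U\in W^{3,2}(\mathbb R)$ satisfies*
$$\mathcal E(U):=\int_{\mathbb R}\big(U^2+U'''^2\big)\ \ge\ \mu\,\big|\{x:U'(x)=-x\}\big|,$$
*where*
$$\mu=\min_{s>0}\frac{s^6+12s^5+60s^4+165s^3+270s^2+270s+135}{45s(s+2)}\approx6.218 .$$
*For a minimizing $s$, some $U$ has $U'(x)=-x$ on $[-s,s]$ and $\mathcal E(U)=2s\mu$.*

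### 4.2 The Sharp Threshold

Define the finite constant
$$\Lambda=\mu\,\inf\left\{\frac{|f'(t)|^{2/3}\,\psi_0'(t)^2}{\tau(\gamma_0'(t))}:\ t\in(0,1),\ \gamma_0'(t)\in\mathbb Q,\ \psi_0'(t)\ne0\right\}.$$
As in Wu (2026), a continuous signal is *reasonable* if it has finitely many strictly monotone pieces.

**Definition 2 (Generic Pair).** The pair $(g,\gamma_0)\in C^2\times C^3$ is *generic* if the following hold.

1. The zeros of $f'$ and of $\gamma_0''$ are simple, and none is shared.
2. Let $Z$ consist of these zeros together with $0$ and $1$. For each $z\in Z$, $q^3\operatorname{dist}(q\gamma_0'(z),\mathbb Z)\to\infty$ as $q\to\infty$.

The second condition concerns finitely many numbers, and almost every real number satisfies it by the Borel–Cantelli lemma. It makes $\tau$ differentiable at those numbers (compare Beanland et al., 2009).

**Theorem 4 (Sharp Threshold).** *Let $g\in C^2(I)$ be reasonable. Let $\sigma_n,\lambda_n\to0$ be positive, and let $\psi_n$ minimize (1) with these parameters.*

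*(a) If $\liminf\sigma_n^2\lambda_n^{-2/3}>\Lambda$, then $\|\psi_n\|_{\mathbb H}\to\infty$.*

*(b) If the pair is generic, then $\Lambda>0$, and $\limsup\sigma_n^2\lambda_n^{-2/3}<\Lambda$ implies $\|\psi_n-\psi_0\|_{\mathbb H}\to0$.*

Thus for a generic pair and $\lambda=K\sigma^3$, the limiting error jumps from infinity to zero as $K$ increases through $\Lambda^{-3/2}$. To see where the exponent comes from, note that a plateau of length $h$ gains about $\sigma^2h$ and costs about $h^5+\lambda/h$. Both results of this section are proved in Appendix D.

## 5. Discussion

The variance of interpolated noise fluctuates on the scale of one grid step, yet it changes the nonparametric estimator by an amount that does not shrink with the grid. Cubic splines reduce the reward at large denominators, but their reward at the integers is still about $71\%$ of that for linear interpolation.

The defect can be removed. When $\sigma$ is known, subtract from $\widehat D_m$ the computable term $\sigma^2V_N$ defined in Appendix B. For Methods 1–3, Lemma 1 shows that the corrected mismatch converges to $D_m+\sigma_f^2$, uniformly on bounded subsets of $\mathbb H$. This is in the spirit of the constant-variance interpolation of Thévenaz et al. (2008).

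Our results are asymptotic and concern global minimizers. They do not describe what gradient descent finds at a given $N$. The critical case of Theorem 4, joint limits in $\sigma$ and $N$, and warps of images remain open.

# Appendices

Below, $c,C$ are positive constants and $\|\cdot\|_p$ is the $\mathbb L^p$ norm.

## Appendix A. Proof of Proposition 1

For $x\in[0,1]$ let $y=x(1-x)$. The Bernoulli polynomials satisfy
$$B_2=\tfrac16-y,\qquad B_4=y^2-\tfrac1{30},\qquad B_6=\tfrac1{42}-\tfrac12y^2-y^3 .$$
They have mean zero, and their periodic extensions obey $\frac1q\sum_{k<q}B_j(\theta+k/q)=q^{-j}B_j(q\theta)$. For linear interpolation, $v=1-2y=\frac23+2B_2$, which gives the claim.

The cubic spline through white noise $(\eta_j)_{j\in\mathbb Z}$ equals
$$(1-x)\eta_0+x\eta_1-y\big[(2-x)n_0+(1+x)n_1\big]$$
on $[0,1]$, where $n_{j-1}+4n_j+n_{j+1}=\eta_{j-1}-2\eta_j+\eta_{j+1}$. The filter $\eta\mapsto n$ has transfer function $1-3/(2+\cos\theta)$. Integrating over frequencies gives
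$$\mathbb E\eta_0n_0=1-\sqrt3,\quad\mathbb E\eta_0n_{\pm1}=2\sqrt3-3,\quad\mathbb En_0^2=1,\quad\mathbb En_0n_1=3\sqrt3-6 .$$
Hence
$$v=1-3y^2-(14-6\sqrt3)y^3=\bar v-(3\sqrt3-4)B_4+(14-6\sqrt3)B_6 .$$
Both $-B_4$ and $B_6$ are smallest at $\frac12$, with values $-\frac7{240}$ and $-\frac{31}{1344}$. The formula for $\tau_q$ follows, and $\min v=v(\frac12)>0$. ∎

## Appendix B. Proof of the Dense-Sampling Limit

Since $\kappa$ reproduces constants and $\kappa,\kappa'$ decay exponentially, on $[0,N]$ we have $\sum_j\kappa_{Nj}=1$ and
$$|\kappa_{Nj}(x)|+|\kappa_{Nj}'(x)|\le Ce^{-c|x-j|},\qquad\Big|\sum_j\kappa_{Nj}(x)^2-v(x)\Big|\le Ce^{-c\min(x,N-x)}.\tag{2}$$

We use two standard facts. By the Schur test, if points $x_i$ are at least $\beta\le1$ apart, the matrix $(e^{-c|x_i-j|})$ has operator norm at most $C\beta^{-1/2}$. By Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013), a nonnegative $L$-Lipschitz function $H$ of a standard normal vector satisfies
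$$\mathbb P\big(|H-(\mathbb EH^2)^{1/2}|>s+L\big)\le2e^{-s^2/(2L^2)}.\tag{3}$$

Fix a deterministic sequence $R_N\to\infty$ with $R_N=o(\log N)$, and let $\mathcal B_N=\{\|\psi\|_{\mathbb H}\le R_N\}$. Since $\gamma'=1$ somewhere, $|\log\gamma'|\le R_N$ on $\mathcal B_N$. Thus $\gamma'$, $1/\gamma'$ and $|\gamma''|$ are at most $N^{o(1)}$ there. Put
$$V_N(\psi)=\frac1N\sum_{i=1}^N\omega(\gamma'(t_i))\,v(N\gamma(t_i)).$$

### B.1 Uniform Approximation

**Lemma 1.** *Almost surely, uniformly on $\mathcal B_N$,*
$$\widehat D_m(\psi)=D_m(\gamma)+\sigma_f^2\int a(\gamma')+\sigma^2V_N(\psi)+o(1).$$

*Proof.* By (2), $\mathbb E\hat g=g+O(1/N)$ uniformly. The bias–variance decomposition, (2) and a Riemann sum estimate show that $\mathbb E\widehat D_m$ equals the displayed deterministic expression up to $N^{-1+o(1)}$. That expression is uniformly bounded.

By the Schur test, $\widehat D_m^{1/2}$ is $N^{-1/2+o(1)}$-Lipschitz in $(\xi,\eta)$. So (3) gives $\mathbb P(|\widehat D_m-\mathbb E\widehat D_m|>s)\le\exp(-N^{1-o(1)})$ for each fixed $s>0$, uniformly in $\psi\in\mathcal B_N$.

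Classify $\psi\in\mathcal B_N$ by its values on a uniform mesh of $\lceil N^{4/5}\rceil$ cells, rounded to multiples of $N^{-6/5}$. There are at most $\exp(N^{4/5+o(1)})$ classes. Linear interpolation on a cell of length $\delta$ has error at most $\delta^{3/2}\|\psi''\|_2$. Hence within a class $\psi,\gamma,\gamma'$ vary by at most $N^{-6/5+o(1)}$.

Almost surely all noise variables are eventually bounded by $\log N$. Then $\hat g$ is bounded by $N^{o(1)}$ and is $N^{1+o(1)}$-Lipschitz. Both sides of the claim therefore vary by at most $N^{-1/5+o(1)}$ within a class. A union bound over one representative per class and the Borel–Cantelli lemma finish the proof. ∎

### B.2 The Lower Bound

**Lemma 2.** *If $M\ge\omega\tau$ is Lipschitz on $(0,\infty)$, then uniformly on $\mathcal B_N$,*
$$V_N(\psi)\ge\int\big(\bar v\,\omega(\gamma')-M(\gamma')\big)-o(1).$$

*Proof.* Fix $\varepsilon>0$ and a trigonometric polynomial of some degree $K\ge1$, with mean $\bar v$, that is uniformly within $\varepsilon$ of $v$. Split the indices into blocks of length $L=\lfloor N^{1/4}\rfloor$. An incomplete last block is negligible.

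On a block starting at $i$, put $\alpha=\gamma'(t_i)$ and $\theta=N\gamma(t_i)$. Up to errors $N^{-1/2+o(1)}$, the weights equal $\omega(\alpha)$ and $N\gamma(t_{i+k})=\theta+k\alpha$. Let $S=\frac1L\sum_{k<L}v(\theta+k\alpha)$.

If $\alpha$ is at least $L^{-1/2}$ from every fraction with denominator at most $K$, summing geometric series gives $S\ge\bar v-\varepsilon-O(L^{-1/2})$.

Otherwise $|\alpha-p/q|<L^{-1/2}$ for a reduced fraction with $q\le K$. Here $p\ge1$, because $\alpha\ge N^{-o(1)}$. Summing in groups of $q$ terms gives $S\ge\bar v-\tau_q-O(L^{-1/2})$. Moreover $\omega(\alpha)\tau_q\le M(p/q)+o(1)\le M(\alpha)+o(1)$.

In both cases $\omega(\alpha)S\ge\omega(\alpha)(\bar v-\varepsilon)-M(\alpha)-o(1)$, uniformly. Sum over blocks, use $\int\omega(\gamma')\le1$, and let $\varepsilon\to0$. ∎

### B.3 Attaining the Lower Bound

**Lemma 3.** *For each $\psi\in\mathbb H$ there are $\psi_N\in\mathbb H_N$ converging to $\psi$ in $\mathbb H$ such that*
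$$\limsup V_N(\psi_N)\le\int\omega(\gamma')\big(\bar v-\tau(\gamma')\big).$$

*Proof.* By a diagonal argument, it suffices to obtain both conclusions up to $O(\varepsilon)$ for each $\varepsilon>0$.

*1. Reduction to finitely many plateaus.* Let $\ell=\log\gamma'$. Choose finitely many attained rational velocities $r$ that carry all but $\varepsilon$ of $\int(\omega\tau)(\gamma')$. The compact set $E_r=\{\ell=\log r,\ \ell'=0\}$ has full measure in $\{\gamma'=r\}$.

Replace $\ell$ by $\log r$ on all but finitely many components of $I\setminus E_r$. Values and first derivatives match at the endpoints. So the change is arbitrarily small in $W^{2,2}$ if enough components are retained, and then the changes for different $r$ have disjoint supports. Each $E_r$ now lies in finitely many closed intervals on which the function equals $\log r$.

Next mollify, and restore $\int e^\ell=1$ by adding a small multiple of a fixed bump with support of length $\varepsilon$. We may thus assume that $\ell$ is smooth, and that finitely many open intervals of constant rational velocity carry all but $O(\varepsilon)$ of the original integral. Call these intervals plateaus.

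*2. Independent phases.* Choose disjoint closed intervals $P_1,\dots,P_n\subset(0,1)$ of total length at least $1-\varepsilon$, each inside a plateau or disjoint from all plateaus. Choose a smooth nonzero bump $\beta_j\ge0$ inside each of the $n+1$ gaps.

If $\mathbb H_N=\mathbb H$, put $\ell_N=\ell$ and $\beta_{jN}=\beta_j$. Otherwise extend these functions smoothly and apply $h\mapsto\sum_kh(k/d_N)B(d_N\,\cdot-k)$, where $B$ is the centered cubic B-spline. This operator is positive and local, preserves constants, and converges in $C^2$ on smooth functions.

The integral of $\exp(\ell_N+\sum_js_j\beta_{jN})$ over gap $j$ depends only on $s_j$, with derivative bounded away from zero near $s_j=0$. Hence for every $\theta\in[0,1]^n$ there are $s_j=o(1)$, uniformly in $\theta$, for which this function is the velocity of a warp $\gamma_N$ with
$$\gamma_N(\min P_k)=\gamma(\min P_k)+\theta_k/N\qquad(1\le k\le n).$$
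Then $\psi_N\in\mathbb H_N$ and $\psi_N\to\psi$. On $P_k$, the function $N\gamma_N$ depends on $\theta$ only through the additive constant $\theta_k$.

*3. Choice of phases.* If $P_k$ lies in a plateau of velocity $p/q$, choose $\theta_k$ so that the $q$ visited positions attain the minimum in Definition 1. The contribution of $P_k$ to $V_N$ is then $|P_k|\,\omega(p/q)(\bar v-\tau_q)+o(1)$. For any other $P_k$, averaging over $\theta_k$ shows that some choice contributes at most $\bar v\int_{P_k}\omega(\gamma')+o(1)$. The gaps contribute $O(\varepsilon)$. ∎

### B.4 Proof of Theorem 1

Work on the event of Lemma 1. There $\widehat D_m(0)$ converges to a constant, so comparison with $\psi=0$ gives, for large $N$,
$$\lambda\|\hat\psi_{N,\lambda}\|_{\mathbb H}^2\le C\quad\text{for all }\lambda>0.\tag{4}$$
Any subsequence of $\hat\psi_N=\hat\psi_{N,\lambda_N}$ therefore has a further subsequence converging weakly in $\mathbb H$, and in $C^1$, to some $\psi_*$.

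Since $\omega\tau$ is upper semicontinuous and grows at most linearly, the Lipschitz functions $M_k(x)=\sup_{y>0}\{(\omega\tau)(y)-k|x-y|\}$ decrease to it. Lemmas 1 and 2, followed by $k\to\infty$, give $\liminf\widehat D_m(\hat\psi_N)\ge\mathcal F_m(\psi_*)$.

Let $J_N$ be the minimum value of the sampled objective. Weak lower semicontinuity of the norm and Lemma 3 give, for every $\psi\in\mathbb H$,
$$\mathcal F_m(\psi_*)+\lambda\|\psi_*\|_{\mathbb H}^2\le\liminf J_N\le\limsup J_N\le\mathcal F_m(\psi)+\lambda\|\psi\|_{\mathbb H}^2 .$$
Thus $\psi_*$ is a minimizer. Taking $\psi=\psi_*$ shows that $J_N$ converges and that $\|\hat\psi_N\|_{\mathbb H}\to\|\psi_*\|_{\mathbb H}$. Hence the convergence is strong. ∎

## Appendix C. Proofs of Inconsistency and Quantization

### C.1 Relaxation of the Potential

Let $m\in\{1,2\}$, and define
$$c_0=\sigma_f^2+\sigma^2(\bar v-\tau_1),\qquad\omega^*(x)=x-\tfrac1m(x-1)_+,\qquad M^*(x)=\tau_1\big(\omega^*(x)-\tfrac12\operatorname{dist}(x,\mathbb Z)\big).$$
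At positive integers $M^*=\omega\tau$. Everywhere $M^*\ge\tau_1\omega^*/2$, because $\omega^*(x)\ge\min(x,1)$.

At a reduced fraction $x=p/q$ with $q\ge2$, we have $\omega\tau\le\tau_1\omega^*/2$. For $x>1$ this holds because $\omega=\omega^*$. For $x<1$ it holds because $\omega\le1$ and $q^{-2}\le x/2$. So $M^*$ is a Lipschitz majorant of $\omega\tau$.

Since $\int(\gamma'-1)_+=\frac12\mathrm{TV}(\gamma-\gamma_{id})$, every $\psi\in\mathbb H$ satisfies
$$D_m(\gamma)+\sigma_f^2+\sigma^2\Big(\bar v-\int M^*(\gamma')\Big)=c_0+\mathcal G_m(\gamma)+\frac{\sigma^2\tau_1}2\int\operatorname{dist}(\gamma',\mathbb Z).\tag{5}$$
In particular $\mathcal F_m(\psi)\ge c_0+\mathcal G_m(\gamma)$.

Note also that $D_m$ is continuous on $\bar\Gamma$ under almost everywhere convergence, since the generalized inverses then converge almost everywhere too.

**Lemma 4.** *For $m\in\{1,2\}$,*
$$\inf_{\mathbb H}\mathcal F_m=c_0+\inf_{\bar\Gamma}\mathcal G_m<c_0+\mathcal G_m(\gamma_0)\le\mathcal F_m(\psi_0).$$

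*Proof.* Let $\gamma\in\bar\Gamma$. On each cell $[j/n,(j+1)/n]$, let $\alpha$ be its mean slope. Join its endpoint values by a broken line with slopes $0$ and $1$ if $\alpha\le1$, and with slopes $1$ and $\lceil\alpha\rceil$ otherwise. The resulting $\gamma_n$ tends to $\gamma$ almost everywhere. Since $\gamma_n-\gamma_{id}$ is monotone on each cell, $\mathrm{TV}(\gamma_n-\gamma_{id})\le\mathrm{TV}(\gamma-\gamma_{id})$.

Approximate $\gamma_n'$ in $\mathbb L^1$ by smooth positive densities that equal it on $\{\gamma_n'\ge1\}$ outside sets of vanishing measure. Along them, the lower limit of $\int\omega\tau$ is at least $\tau_1\int\omega^*(\gamma_n')$. Thus $\inf\mathcal F_m\le c_0+\mathcal G_m(\gamma_n)$, and letting $n\to\infty$ proves the equality.

Along $(1-s)\gamma_0+s\gamma_{id}$, the mismatch is $O(s^2)$ while the total variation is multiplied by $1-s$. This proves the strict inequality. ∎

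### C.2 A Lower Bound Without Smoothness

Very small $\lambda$ gives no useful bound on $\|\hat\psi\|_{\mathbb H}$. The next lemma needs none.

**Lemma 5.** *For $m\in\{1,2,4\}$, almost surely,*
$$\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \inf\big\{\widehat D_m(\psi):\|\gamma'-\gamma_0'\|_{(m)}\le\delta^2\big\}\ge\mathcal F_m(\psi_0).$$

*Proof.* Fix a small $\delta$.

*1. Counting paths.* For an admissible $\gamma$, the function $e=N(\gamma-\gamma_0)$ starts at zero and has variation at most $N\delta^2$. Let $\tilde e(t)$ be the last point of $\delta\mathbb Z$ visited by $e$ up to time $t$. Then $|e-\tilde e|\le\delta$, and $\tilde e$ has at most $N\delta$ jumps, each of size $\delta$. The number of attainable vectors $(\tilde e(t_i))_i$ is at most
$$\binom{2N+\lfloor N\delta\rfloor}{\lfloor N\delta\rfloor}\le e^{CN\delta\log(1/\delta)}.$$

*2. Rounding.* Put $x_i=N\gamma_0(t_i)+\tilde e(t_i)$ and $a_i=a(\gamma_0'(t_i))$. Let $G$ contain those $i\in\{1,\dots,N-1\}$ with $\tilde e(t_{i-1})=\tilde e(t_i)=\tilde e(t_{i+1})$. It omits at most $2N\delta+1$ of the indices $1,\dots,N$.

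For $i\in G$, the point $N\gamma(t_i)$ is at least $\min\gamma_0'-2\delta$ from both neighbors. By monotonicity of $\gamma$, the points $x_i$, $i\in G$, lie in $[0,N]$ and are at least $c$ apart. Define
$$W=\frac1N\sum_{i\in G}a_i\big(X_i-\hat g(x_i/N)\big)^2 .$$
By (2), $|\hat g(\gamma(t_i))-\hat g(x_i/N)|\le C\delta\sum_j|Y_j|e^{-c|x_i-j|}$. Almost surely $\frac1N\sum_jY_j^2\le C$ eventually. Also $a(\gamma'(t_i))\ge(1-C\delta^2)a_i$. The Schur test now gives
$$\widehat D_m^{1/2}\ge(1-C\delta^2)\big(W^{1/2}-C\delta\big).$$

*3. Concentration.* For each attainable vector, $W^{1/2}$ is $CN^{-1/2}$-Lipschitz in the noise. Since $\delta\log(1/\delta)=o(\delta^{2/3})$, inequality (3) and a union bound show that almost surely, for large $N$, all attainable vectors satisfy $W^{1/2}\ge(\mathbb EW)^{1/2}-\delta^{1/3}$.

*4. The mean.* Fix $L$, and define the continuous function $v_L(\alpha)=\min_\theta\frac1L\sum_{k<L}v(\theta+k\alpha)$. On all but at most $N\delta$ of the consecutive blocks of $L$ indices, $\tilde e$ is constant. Dropping the squared bias and using (2), we get uniformly
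$$\mathbb EW\ge\int a(\gamma_0')\big(\sigma_f^2+\sigma^2v_L(\gamma_0')\big)-CL\delta-o(1).$$
Let $N\to\infty$, then $\delta\to0$ along a sequence, and then $L\to\infty$. We have $v_L\to\bar v-\tau$ boundedly, by periodicity at rational arguments and by Weyl's theorem, which is uniform in $\theta$, at irrational ones. Since $\omega=a$ and $D_m(\gamma_0)=0$, the limit is $\mathcal F_m(\psi_0)$. ∎

### C.3 Proof of Theorem 2

(a) We have $\inf\mathcal F_m<\mathcal F_m(\psi_0)$. For $m=1,2$ this is Lemma 4. For $m=4$, $\mathcal F_4(\psi_0)>0$ because $\min v>0$, while $\mathcal F_4\le C\int\sqrt{\gamma'}\to0$ along $\psi(t)=k(t-\frac12)$ as $k\to\infty$.

Choose $\psi$ and $\lambda_0>0$ with $\mathcal F_m(\psi)+\lambda_0\|\psi\|_{\mathbb H}^2<\mathcal F_m(\psi_0)$. Comparison with the sequence of Lemma 3 gives
$$\limsup_N\ \sup_{\lambda\le\lambda_0}\widehat D_m(\hat\psi_{N,\lambda})<\mathcal F_m(\psi_0).$$
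Lemma 5 now proves (a).

(b) If the claim fails, then by (a) there is a subsequence with $\lambda_N\to\lambda\in[\lambda_0,\infty]$ along which the error tends to zero. If $\lambda=\infty$, then (4) forces $\psi_0=0$, which is excluded.

Otherwise Theorem 1 shows that $\psi_0$ minimizes $\mathcal F_m+\lambda\|\cdot\|_{\mathbb H}^2$. Along $(1-s)\psi_0$, however, the mismatch is $O(s^2)$ and the penalty decreases at a linear rate. The reward $\int\omega\tau$ vanishes at $s=0$, so it cannot decrease. This contradicts minimality. ∎

### C.4 Proof of Theorem 3

By (4), eventually $\hat\psi_N\in\mathcal B_N$ with $R_N=(C/\lambda_N)^{1/2}=o(\log N)$. Lemmas 1 and 2 with $M=M^*$, together with (5), give
$$\widehat D_m(\hat\psi_N)\ge c_0+\mathcal G_m(\hat\gamma_N)+\frac{\sigma^2\tau_1}2\int\operatorname{dist}(\hat\gamma_N',\mathbb Z)-o(1).$$
Since $\lambda_N\to0$, Lemmas 3 and 4 give $\limsup\widehat D_m(\hat\psi_N)\le c_0+\inf\mathcal G_m$. This proves (a) and shows that $\mathcal G_m(\hat\gamma_N)\to\inf\mathcal G_m$.

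Helly's selection theorem, continuity of $D_m$, lower semicontinuity of TV and Lemma 4 now yield (b). They also show that along the convergent subsequence
$$\int(1-\hat\gamma_N')_+=\tfrac12\mathrm{TV}(\hat\gamma_N-\gamma_{id})\to\tfrac12\mathrm{TV}(\gamma_*-\gamma_{id}).$$
Since $|(1-x)_+-\mathbf 1_{x<\varepsilon}|\le C_\varepsilon\operatorname{dist}(x,\mathbb Z)$ for $x\ge0$, part (c) follows from (a). ∎

## Appendix D. Proofs of the Small-Noise Results

### D.1 Proof of Proposition 2

*1. Half-line energy.* Let $P(\alpha,\beta,\delta)=2\alpha^2+3\beta^2+2\delta^2+4\alpha\beta+2\alpha\delta+4\beta\delta$. Differentiation gives
$$\tfrac{d}{dx}P(U,U',U'')=(U+2U'+2U''+U''')^2-U^2-U'''^2 .$$
Hence the least energy on a right half-line with initial data $(\alpha,\beta,\delta)$ is $P(\alpha,\beta,\delta)$. It is attained by solving $U+2U'+2U''+U'''=0$, all of whose solutions decay. On a left half-line the least energy is $P(\alpha,-\beta,\delta)$. Adding the two and minimizing over $\alpha$ gives
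$$\mathcal E(U)\ge6U'(x)^2+3U''(x)^2\quad\text{for all }x.\tag{6}$$

*2. A single interval.* Suppose $U'(x)=-x$ on an interval of length $2s$. Translate its center to zero and take the even part of $U$. This does not increase $\mathcal E$, and now $U=\alpha+(s^2-x^2)/2$ on $[-s,s]$. The least possible value of $\mathcal E/2$ is
$$\min_\alpha\Big\{s\alpha^2+\tfrac23s^3\alpha+\tfrac2{15}s^5+P(\alpha,-s,-1)\Big\}=\tfrac2{15}s^5+3s^2+4s+2-\frac{(1+2s-s^3/3)^2}{s+2}.$$
Dividing by $s$ gives the rational function defining $\mu$. So $\mathcal E\ge2s\mu$, with equality attainable at a minimizing $s$.

*3. Filling gaps.* The compact set $E=\{U'=-x,\ U''=-1\}$ has full measure in $\{U'=-x\}$. As $\mu<7$, we may assume $|E|>0$ and $\mathcal E(U)\le7|E|$.

Let $[x_0,x_1]$ be the convex hull of $E$, with length $L$, and let $l=L-|E|$. One endpoint has modulus at least $L/2$, so (6) gives $\frac32L^2+3\le7(L-l)$. Therefore $L<5$ and $l<1$.

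On $[x_0,x_1]$, put $w=U'+x$ and $y=\|w''\|_2$. Both $w$ and $w'$ vanish on $E$. Two applications of the Poincaré inequality on each gap, followed by Cauchy–Schwarz, give $\|w\|_1\le\pi^{-2}l^{5/2}y$.

Let $W$ vanish to the left of $x_0$, equal $\int_{x_0}^xw$ on $[x_0,x_1]$, and continue optimally to the right. Then
$$\int_{\mathbb R}W^2+\int_{x_1}^\infty W'''^2\le(L+2)\|w\|_1^2\le\frac lL\,y^2,$$
because $L(L+2)l^4<35<\pi^4$.

The function $U-W$ has derivative $-x$, and hence zero third derivative, on all of $[x_0,x_1]$. Step 2, the triangle inequality and Cauchy–Schwarz give
$$\mu L\le\mathcal E(U-W)\le\Big(\sqrt{\mathcal E(U)-y^2}+y\sqrt{l/L}\Big)^2\le(1+l/L)\,\mathcal E(U).$$
Thus $\mathcal E(U)\ge\mu(L-l)=\mu|E|$. ∎

Rescaling by the length $(B/A)^{1/6}$ gives, for constants $A,B>0$ and $\beta\ne0$, any $t_*$, and any $w\in W^{3,2}(\mathbb R)$,
$$\int\big(Aw^2+Bw'''^2\big)\ge\mu A^{1/3}B^{2/3}\beta^2\,\big|\{t:w'(t)=-\beta(t-t_*)\}\big|.\tag{7}$$
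We will use it with $A=g'(\gamma_0(t_*))^2$, $B=\lambda/\gamma_0'(t_*)^2$ and $\beta=\gamma_0''(t_*)$, for which
$$A^{1/3}B^{2/3}\beta^2=\lambda^{2/3}|f'(t_*)|^{2/3}\psi_0'(t_*)^2.\tag{8}$$

### D.2 Uniform Convergence of the Warps

Drop the index from $\lambda_n,\sigma_n$, and write $T(\gamma)=\int\tau(\gamma')$. Comparison with $\psi_0$ gives
$$D_1(\gamma_n)+\lambda\|\psi_n\|_{\mathbb H}^2\le\lambda\|\psi_0\|_{\mathbb H}^2+\sigma^2T(\gamma_n)\to0.\tag{9}$$
Any pointwise subsequential limit $\zeta$ of $\gamma_n\circ\gamma_0^{-1}$ is nondecreasing and satisfies $g\circ\zeta=g$ almost everywhere. After passing to one-sided limits, this identity holds everywhere.

Let $\nu(s)$ be the variation of $g$ on $[0,s]$, the device used by Chakraborty and Panaretos (2021). It is finite and strictly increasing. Comparing the variations of $g\circ\zeta$ and $g$ on $[0,s]$ gives $\nu(s)\le\nu(\zeta(s))$, and comparing them on $[s,1]$ gives the reverse inequality. So $\zeta=\gamma_{id}$. By Helly's theorem and monotonicity, $\gamma_n\to\gamma_0$ uniformly.

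### D.3 Proof of Theorem 4(a)

Suppose a subsequence of $\psi_n$ is bounded in $\mathbb H$. Along it, $\gamma_n$ is bounded in $W^{3,2}$ and tends to $\gamma_0$ in $C^2$. We construct a better warp.

*1. Choice of site.* By the hypothesis, (8), Proposition 2 and a cutoff, we can choose:

- $t_*\in(0,1)$ with $r=\gamma_0'(t_*)\in\mathbb Q$ and $\beta=\gamma_0''(t_*)\ne0$;
- a constant $A>g'(\gamma_0(t_*))^2$;
- a compactly supported $U\in W^{3,2}(\mathbb R)$ with $U'=-x$ on $[-s,s]$,

such that
$$A^{1/3}r^{-4/3}\beta^2\,\mathcal E(U)<2s\,\tau(r)\liminf\sigma^2\lambda^{-2/3}.\tag{10}$$
For large $n$, $\gamma_n'$ is strictly monotone on a fixed neighborhood of $t_*$, which therefore contributes nothing to $T(\gamma_n)$. There are points $z_n\to t_*$ with $\gamma_n'(z_n)=r$.

*2. Inserting a plateau.* Define $h$ by $\lambda=Ar^2h^6$. Let $\rho_n$ be $\gamma_n$ minus its quadratic Taylor polynomial at $z_n$. Let $\chi$ be a smooth cutoff equal to one near $[-s,s]$. Set
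$$U_n(x)=\gamma_n''(z_n)U(x)-\chi(x)h^{-2}\rho_n(z_n+hx),\qquad u(t)=h^2U_n\Big(\frac{t-z_n}h\Big).$$
The function $h^{-2}\rho_n(z_n+hx)$ vanishes at zero together with two derivatives, and its third derivative has $\mathbb L^2$ norm $O(h^{1/2})$. Hence $U_n\to\beta U$ in $W^{3,2}$. In particular
$$\|u'\|_\infty=O(h),\qquad\|u''\|_\infty=O(1),\qquad\|u'''\|_2=O(h^{-1/2}).$$
For large $n$, $\gamma_n+u$ is an admissible warp with velocity $r$ on $[z_n-sh,z_n+sh]$. So $T$ increases by at least $2sh\,\tau(r)$.

*3. Its cost.* Along $\gamma_n+\varepsilon u$, the term $T$ cannot decrease. Thus $\varepsilon=0$ minimizes the sum of the other two terms of (1). The first variation of $D_1$ in direction $u$ is therefore minus that of the penalty term, and so it is $O(\lambda\|u\|_{W^{3,2}})=o(h^5)$.

Since $f-g\circ\gamma_n\to0$ uniformly, Taylor expansion now gives
$$D_1(\gamma_n+u)-D_1(\gamma_n)\le A\|u\|_2^2+o(h^5).$$
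From $\psi'=\gamma''/\gamma'$ and $\psi''=\gamma'''/\gamma'-\psi'^2$, we also get
$$\|\Phi(\gamma_n+u)\|_{\mathbb H}\le(r^{-1}+o(1))\|u'''\|_2+O(1).$$
The total cost is thus at most
$$A\|u\|_2^2+\lambda r^{-2}\|u'''\|_2^2+o(h^5)=h\lambda^{2/3}\big(A^{1/3}r^{-4/3}\beta^2\mathcal E(U)+o(1)\big).$$
By (10), this is less than the gain $2sh\,\sigma^2\tau(r)$. This contradicts minimality. ∎

### D.4 Proof of Theorem 4(b)

Since $\tau_q\le\tau_1q^{-4}$, Definition 2 implies that each $\gamma_0'(z)$, $z\in Z$, is irrational and that
$$\tau(x)=o\big(|x-\gamma_0'(z)|\big)\quad\text{as }x\to\gamma_0'(z).\tag{11}$$
Consider the ratio defining $\Lambda$. Near a zero $z$ of $\gamma_0''$, its numerator is at least $c|t-z|^2$ and its denominator is $o(|t-z|^2)$. Near any other $z\in Z$, its numerator is at least $c|t-z|^{2/3}$ and its denominator is $o(|t-z|)$. Away from $Z$, the numerator is bounded away from zero. Hence $\Lambda>0$.

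Put $u=\gamma_n-\gamma_0$, $h=\lambda^{1/6}$, $k=\lambda^{1/8}$, $A(t)=g'(\gamma_0(t))^2$, and
$$Q_J=\int_J\Big(Au^2+\frac{\lambda\,u'''^2}{\gamma_0'^2}\Big),\qquad Q=Q_I .$$
By (9) and the hypothesis, $D_1(\gamma_n)=O(\lambda^{2/3})$ and $\|\psi_n\|_{\mathbb H}=O(\lambda^{-1/6})$. The main task is to bound the reward $T(\gamma_n)$ by $Q$ with the sharp constant.

*1. We have $\|u\|_\infty=o(k)$.* Let $\zeta=\gamma_n\circ\gamma_0^{-1}$ and $\delta=\|u\|_\infty$, which tends to zero. By reflection we may assume $\zeta(s_0)=s_0+\delta$ for some $s_0$. On $J=[s_0,s_0+\delta/2]$ we then have $\delta/2\le\zeta(s)-s\le\delta$, and
$$g(\zeta(s))-g(s)=(\zeta(s)-s)\int_0^1g'\big((1-\theta)s+\theta\zeta(s)\big)d\theta .$$
On every sufficiently short interval, either $|g'|\ge c$ throughout or $|g''|\ge c$ throughout. Accordingly, the integral either has modulus at least $c$, or is monotone in $s$ at rate at least $c/2$. In both cases $D_1(\gamma_n)\ge c\delta^5$. So $\delta=O(\lambda^{2/15})=o(k)$.

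*2. We have $\|u'\|_\infty\to0$.* On any interval of length $k$, $\log\gamma_n'$ is within $k^{3/2}\|\psi_n''\|_2=o(1)$ of an affine function. By Step 1, the means of $\gamma_n'$ over the two halves are within $o(1)$ of those of $\gamma_0'$. Their ratio therefore tends to one, so the affine function has oscillation $o(1)$. These estimates are uniform in the interval, which proves the claim.

*3. Interpolation estimates.* For an interval $J$, $0<l\le|J|$ and $j=1,2$, we use the standard inequality (Adams and Fournier, 2003)
$$l^{2j}\int_J(u^{(j)})^2\le C\int_J\big(u^2+l^6u'''^2\big).\tag{12}$$
Let $\Delta(t)$ be the distance to the zeros of $f'$, with $\Delta\equiv1$ if there are none. Then $A\asymp\Delta^2$. We claim that for $0\le j\le3$ and fixed $\delta>0$,
$$k^{2j+2}\|u^{(j)}\|_2^2\le CQ,\qquad h^{2j}\int_{\{\Delta\ge\delta\}}(u^{(j)})^2\le C_\delta Q,\qquad h^4\int\Delta\,u''^2\le CQ.\tag{13}$$

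For the first, $k^2\int_{\{\Delta\ge k\}}u^2\le CQ$ is immediate. Let $J$ be an interval of length $2k$ ending at a zero of $f'$, and let $J'$ be its far half. Subtracting a quadratic Taylor polynomial shows that $\int_Ju^2\le C\int_{J'}u^2+Ck^6\int_Ju'''^2$. This gives the case $j=0$, and (12) with $l=k$ gives the rest.

The second is (12) with $l=h$.

For the third, the set $\{\Delta\le k\}$ contributes at most $Ch^4k^{-5}Q\le CQ$. Split its complement dyadically into intervals $J$ on which $\Delta\asymp|J|\ge ck$. On each, (12) with $l\asymp h|J|^{-1/3}$ gives $h^4|J|^{2/3}\int_Ju''^2\le CQ_J$. Summing proves the claim.

*4. Linearization.* By Step 1 and (13),
$$\big|D_1(\gamma_n)^{1/2}-\|A^{1/2}u\|_2\big|\le C\|u\|_\infty\|u\|_2=o(Q^{1/2}).$$
By Step 2, pointwise,
$$\psi_n'-\psi_0'=O(|u'|+|u''|),\qquad\psi_n''-\psi_0''=\frac{u'''}{\gamma_n'}+O(|u'|+|u''|+u''^2).$$
The Gagliardo–Nirenberg inequality $\|u''\|_4^2\le C\|u'\|_\infty(\|u'''\|_2+\|u'\|_2)$, Step 2 and (13) show that all these error terms have $\mathbb L^2$ norm $o(\sqrt{Q/\lambda})$. Therefore
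$$D_1(\gamma_n)+\lambda\|\psi_n-\psi_0\|_{\mathbb H}^2=(1+o(1))Q.\tag{14}$$

*5. The reward near $Z$.* Fix a small $\varepsilon>0$. From now on, constants $C$ without a subscript do not depend on $\varepsilon$. Let $S=\{\gamma_n'\in\mathbb Q\}$. Almost everywhere on $S$ we have $\gamma_n''=0$, that is, $u''=-\gamma_0''$.

By (11) and Step 2, there is a small $\delta>0$ such that for large $n$, $z\in Z$ and $|t-z|<\delta$,
$$\tau(\gamma_n'(t))\le\varepsilon\big(|u'(t)|+|\gamma_0'(t)-\gamma_0'(z)|\big).$$

If $\gamma_0''(z)=0$, then $|\gamma_0'(t)-\gamma_0'(z)|\le C\gamma_0''(t)^2$, and $\Delta\ge c$ near $z$. Almost everywhere on this part of $S$,
$$h^4\tau(\gamma_n')\le C\varepsilon\big(h^2u'^2+h^6+h^4u''^2\big).$$

If $\gamma_0''(z)\ne0$, then $|u''|\ge c$ almost everywhere on this part of $S$, and $|t-z|\le\Delta(t)$. Thus
$$\tau(\gamma_n')\le C\varepsilon\big(|u'u''|+\Delta u''^2\big),$$
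where $h^4\|u'\|_2\|u''\|_2\le Ch^4k^{-5}Q\le CQ$.

By (13), the $\delta$-neighborhood of $Z$ contributes at most $C\varepsilon(Q+\lambda)$ to $h^4T(\gamma_n)$.

*6. The reward away from $Z$.* On the remaining compact set $K$, we have $|\gamma_0''|\ge c_\delta$ and $\Delta\ge\delta$. So (13) gives $h^4|S\cap K|\le C_\delta Q$. Choose $q_0$ so large that denominators above $q_0$ contribute at most $\varepsilon Q$ to $h^4T(\gamma_n)$ on $K$.

There are finitely many $s_j\in K$ at which $r_j=\gamma_0'(s_j)$ is rational with denominator at most $q_0$. By Step 2 and compactness, the rest of $S\cap K$ splits into sets $S_j$ that lie within $o(1)$ of $s_j$ and on which $\gamma_n'=r_j$.

On $S_j$ we have $|u'(t)|\ge c_\delta|t-s_j|$. Hence the parts of the $S_j$ with $|t-s_j|>Rh$ contribute at most $C_\delta R^{-2}Q$ in total. Fix $R$ so that this is at most $\varepsilon Q$, and call the remaining parts $S_j'$.

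Choose fixed disjoint neighborhoods $J_j$ of $s_j$ on which $A$ and $\gamma_0'^2$ vary by a factor of at most $1+\varepsilon$. Let $0\le\chi_j\le1$ be a smooth cutoff supported in $J_j$ and equal to one near $s_j$. Let $\chi$ be a smooth cutoff equal to one near $[-R,R]$. Let $\rho_j$ be $\gamma_0$ minus its quadratic Taylor polynomial at $s_j$. For large $n$, the function
$$w_j(t)=\chi_j(t)u(t)+\chi\Big(\frac{t-s_j}h\Big)\rho_j(t)$$
satisfies $w_j'(t)=-\gamma_0''(s_j)(t-s_j)$ on $S_j'$.

Apply (7) to $w_j$ with $t_*=s_j$. The second summand has energy $O(h^7)=o(\lambda)$, because $\gamma_0\in C^3$. Terms in which a derivative falls on $\chi_j$ have energy $o(Q)$, by (13). With (8) and the definition of $\Lambda$, we obtain
$$\Lambda h^4\tau(r_j)|S_j'|\le(1+\varepsilon)Q_{J_j}+o(Q+\lambda).$$
Adding all contributions gives, for large $n$,
$$\lambda^{2/3}T(\gamma_n)\le(\Lambda^{-1}+C\varepsilon)Q+C\varepsilon\lambda.\tag{15}$$

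*7. Strong convergence.* For some $\theta<1$, eventually $\sigma^2\le\theta\Lambda\lambda^{2/3}$. Rewrite (9) as
$$D_1(\gamma_n)+\lambda\|\psi_n-\psi_0\|_{\mathbb H}^2\le\sigma^2T(\gamma_n)-2\lambda\langle\psi_0,\psi_n-\psi_0\rangle_{\mathbb H}.$$
For small $\varepsilon$ and large $n$, (14) and (15) yield
$$\tfrac{1-\theta}2\|\psi_n-\psi_0\|_{\mathbb H}^2\le C\varepsilon+2\big|\langle\psi_0,\psi_n-\psi_0\rangle_{\mathbb H}\big|.$$
So $\psi_n$ is bounded in $\mathbb H$, and by Step 2 it converges weakly to $\psi_0$. The inner product therefore tends to zero. Letting $\varepsilon\to0$ completes the proof. ∎
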